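\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}

\title{A breadth threshold for convergence of \\ $Q$-learning with linear function approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much lookahead $Q$-learning with linear function approximation needs in a stochastic environment. The answer depends on the number $b$ of times that one update may sample the same state and action. For discount $\gamma$, large coverage coefficient $C$ and constant accuracy, there is a threshold at
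\[
b=\Theta\big(\log C/\sqrt{1-\gamma}\big).
\]
Below the threshold, a single problem gives a false equilibrium to every update rule built from rewards and estimated values, at every depth. Moreover, every statistical query algorithm has superpolynomial cost. Both results hold with on-policy data and features that represent the optimal value exactly, in problems for which polynomially many samples suffice. Above the threshold, we give an algorithm of depth one that converges for arbitrary features. For fixed discount and accuracy, it takes polynomial time.
\end{abstract}

\section{Introduction}
A central task of reinforcement learning is to estimate the optimal value of each action in each state. $Q$-learning accomplishes it when the values are stored in a table \citep{watkins}. With linear function approximation it can fail, even if the features represent the optimal value exactly \citep{baird,tvr}. Many modified updates have been proposed. Typically they accept a biased limit, local minima, or further conditions on the features.

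\citet{carvalho} propose to restore convergence by looking ahead. Their multi-Bellman operator contracts after projection once its depth is large enough, and their algorithm, multi $Q$-learning, tries every action at every node of a sampled tree. The tree is exponentially large. They expect that a search of limited breadth or adaptive depth would not converge.

We take up the general question behind that expectation: what must one update see for learning to succeed? In stochastic environments, neither depth nor trying every action is enough. The update must sample the \emph{same} action repeatedly. Two samples suffice for evaluating a policy \citep{baird}, but no constant number suffices for control. Our contributions are the following.
\begin{itemize}
\item A counter-example with one feature that applies simultaneously to all value-based updates below the threshold, including multi $Q$-learning at every depth (Theorem~\ref{thm:equilibrium}).
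\item A superpolynomial lower bound below the threshold for all statistical query algorithms, which may use the features and their own memory in any way (Theorem~\ref{thm:sq}).
\item An algorithm of depth one, Chebyshev $Q$-learning, that converges above the threshold (Theorem~\ref{thm:upper}).
\item The location of the threshold up to a universal constant factor (Corollary~\ref{cor:threshold}).
\end{itemize}

\section{Background}\label{sec:background}
We consider a Markov decision problem (MDP) with finite state space $\mathcal X$, a set $\mathcal A$ of $A$ actions, transitions $\mathcal P$, random rewards in $[-1,1]$ with mean $r$, and discount $\gamma<1$. We write $h=1/(1-\gamma)$. The optimal value $q^*$ is the unique fixed point of the Bellman operator
\[
(\mathbf Hq)(x,a)=r(x,a)+\gamma\,\E\big[v_q(x')\mid x,a\big],\qquad v_q(x)=\max_{a}q(x,a),
\]
and $v^*=v_{q^*}$. Data are drawn from a distribution $\mu$ over states and actions, with state marginal $\nu$. Logarithms are natural.

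\subsection{Function approximation}
Given features $\phi:\mathcal X\times\mathcal A\to\mathbb R^k$, we set $q_\omega=\phi^T\omega$ for $\omega$ in a set $\Omega$. The problem is \emph{realizable} if $q^*=q_\omega$ for some $\omega\in\Omega$. We measure the error in both action values and state values:
\[
\mathcal E(q)=\E_\mu\big[\,|q(x,a)-q^*(x,a)|+|v_q(x)-v^*(x)|\,\big].
\]

\begin{assumption}\label{ass:scale}
The set $\Omega$ is compact and convex, with diameter at most $D$, where $D\ge1$. Moreover, $\norm{\phi(x,a)}_2\le1$ and $|q_\omega(x,a)|\le1$ for all $x$, $a$ and $\omega\in\Omega$.
\end{assumption}

\begin{assumption}\label{ass:cover}
For every policy, stationary or not, started from $x_0\sim\nu$, and every $t\ge0$, we have $\Pr(x_t=x,a_t=a)\le C\mu(x,a)$ for all $x,a$.
\end{assumption}

The first assumption fixes the scale. The second is the usual concentrability condition. If $\mu\ge\mu_{\min}$, as in \citet{carvalho}, it holds with $C=1/\mu_{\min}$.

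\subsection{Learning with lookahead}
A \emph{lookahead} is a randomized procedure that adaptively grows a forest of sampled states, called nodes. At each step it does one of two things:
\begin{itemize}
\item it draws $(x,a)$ from $\mu$, and $x$ becomes a new root;
\item it chooses an existing node and an action, and a simulator returns a reward and a new node.
\end{itemize}
It observes a node $x$ only through the features $\phi(x,\cdot)$. Its \emph{size} is the number of nodes. It has \emph{breadth $b$} if it calls the simulator at most $b$ times for each node and action.

Breadth, in this sense, limits neither the depth nor the number of actions tried. A trajectory under any policy has breadth one, and so does the full tree of multi $Q$-learning. A search made of $b$ rollouts has breadth $b$.

\paragraph{Value-based rules}
A \emph{value-based rule} is a lookahead that uses the features only through the current values $q_\omega(x,\cdot)$. It assigns real weights $g(x,a)$ to the actions at its nodes, with $\E\sum|g(x,a)|<\infty$. The update, possibly followed by projection onto $\Omega$, is
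\[
\omega_{t+1}=\omega_t+\alpha_t\sum_{x,a}g(x,a)\,\phi(x,a).
\]
We denote the expectation of the sum by $F(\omega_t)$. The associated ordinary differential equation (o.d.e.) is $\dot\omega=F(\omega)$. This class contains $Q$-learning, multi-step and importance-weighted returns, tree-search targets, residual gradients, and stochastic gradient descent on any loss computed from rewards and values.

\begin{assumption}\label{ass:rates}
The learning rates are positive, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
\end{assumption}

\paragraph{Statistical queries}
A \emph{query} is a lookahead that returns a number in $[-1,1]$. A \emph{statistical query algorithm} with tolerance $\tau$ chooses queries adaptively and receives their expectations up to an arbitrary error of at most $\tau$ \citep{kearns98}. Its memory and computation are unrestricted. The model covers any method driven by averages, provided it tolerates small errors in those averages. Such a method may use target networks, least squares, policy gradients or a neural network on top of the features. We call the algorithm \emph{polynomial} if its number of queries and $1/\tau$ are polynomial in $k$ and $C$, for fixed $\gamma$ and fixed accuracy.

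\section{Limited breadth}\label{sec:lower}
Throughout this section we take
\begin{equation}\label{eq:regime}
\gamma\ge\tfrac12,\qquad A\ge h^{52},\qquad 1\le b\le\frac{\sqrt h\,\log A}{18}.
\end{equation}
We have not optimized the constants. Let
\[
d=\Big\lfloor\frac{\log A}{52\log h}\Big\rfloor,\qquad \beta=\frac1{16h},\qquad s=\Big\lceil\frac{64d}{\beta^2}\Big\rceil .
\]
For $y\in\{\pm1\}^s$, we write $\bar y$ for the average of its coordinates and $y_J=\prod_{j\in J}y_j$.

\subsection{The counter-example}
Each action will have a type $(y,z)$. Its optimal value will be $\bar y$ and its mean reward will be $z$. We need two distributions of types that look alike but have very different maxima.

\begin{lemma}\label{lem:types}
There are finitely supported distributions $\Lambda_0,\Lambda_1$ on $\{\pm1\}^s\times(-1,1)$ and $w$ on $(-1,1)$ with the following properties.
\begin{enumerate}
\item For $c\in\{0,1\}$, $|J|\le d$ and every polynomial $f$ of degree at most $b$,
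\begin{equation}\label{eq:match}
\E_{\Lambda_c}\big[y_Jf(z)\big]=\mathbf 1(J=\emptyset)\,\E_w[f(z)].
\end{equation}
\item On both supports, $\beta\le\bar y-z\le\gamma^2$.
\item Let $m_c$ be the expected maximum of $\bar y$ over $A$ independent draws from $\Lambda_c$. Then $0\le m_0\le\beta$ and $\gamma\le m_1\le1$.
\item The mean $\bar z$ of $w$ lies in $[-5/32,-1/16]$.
\end{enumerate}
\end{lemma}

Fix $k\ge1$ and $\theta\in\{\pm1\}^k$. We define two distributions of states, $Q_0$ and $Q_1$. To draw a state from $Q_c$, we do the following independently for each action $a$. We draw $(y,z)$ from $\Lambda_c$, draw $i_1,\dots,i_s$ independently and uniformly from $\{1,\dots,k\}$, and set $\sigma_j=y_j\theta_{i_j}$. The state records $(i,\sigma,z)$ for each action. The features are
\[
\phi(x,a)=\frac1s\sum_{j=1}^s\sigma_j\,\mathbf e_{i_j},\qquad\text{so that}\qquad q_\theta(x,a)=\bar y,
\]
where $\mathbf e_1,\dots,\mathbf e_k$ is the standard basis. The reward is $\pm1$ with mean $z$. Independently of the reward, the next state is drawn from
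\begin{equation}\label{eq:transition}
\lambda Q_1+(1-\lambda)Q_0,\qquad \lambda=\frac{\bar y-z-\gamma m_0}{\gamma(m_1-m_0)}.
\end{equation}
The state space is the union of the supports of $Q_0$ and $Q_1$. We take $\Omega=[-1,1]^k$ and let $\mu$ be the stationary distribution of the uniform policy. We call this problem $\mathcal M_\theta$.

\begin{proposition}\label{prop:family}
The problem $\mathcal M_\theta$ is well defined and realizable, with $q^*=q_\theta$. The distribution $\nu$ is a mixture of $Q_0$ and $Q_1$ with both weights at least $1/32$. Assumptions~\ref{ass:scale} and~\ref{ass:cover} hold with $D=2\sqrt k$ and $C=32A$. Started from $\nu$, the uniform policy has value $h\bar z\le-h/16$, and an optimal policy has positive value.
\end{proposition}

These problems have on-policy data of full support and a transition matrix of rank two. They also satisfy $\mathcal P(x'\mid x,a)\le32\,\nu(x')$, with uniformly sampled actions. Under that condition, the exhaustive method of \citet{xie} finds a near-optimal policy from a number of single transitions that is polynomial in $k$, $A$, $h$ and the inverse accuracy. The obstacles below are therefore not caused by a lack of data.

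\subsection{A false equilibrium for every rule}
\begin{theorem}\label{thm:equilibrium}
Assume~\eqref{eq:regime} and take $k=1$ and $\theta=1$. On $\mathcal M_\theta$, every value-based rule of breadth $b$, of any depth and size, satisfies
\[
F(0)=0,\qquad\text{although}\qquad \mathcal E(q_0)\ge\tfrac1{64}.
\]
Moreover, consider any loss on a forest of fixed finite shape and breadth $b$ that depends on the rewards and the values and is convex in the values. Its expectation at the zero function is at most its expectation at $q^*$.
\end{theorem}

Thus no such rule has the correct parameter as a globally asymptotically stable equilibrium of its o.d.e. The rule may even be designed with full knowledge of the problem. For multi $Q$-learning, the false equilibrium is the actual limit.

\begin{corollary}\label{cor:multi}
On the same problem, under Assumption~\ref{ass:rates}, multi $Q$-learning converges almost surely to $\omega=0$ for every sufficiently large depth. The correct parameter is $\omega=1$.
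\end{corollary}

The analysis of \citet{carvalho} treats the target computed on one sampled tree as an unbiased sample of $\mathbf H^nq$. That is valid in deterministic environments. Corollary~\ref{cor:multi} shows that the conclusion can fail in stochastic ones. Theorem~\ref{thm:equilibrium} shows that no other target computed from the same rewards and values removes the false equilibrium.

\subsection{A lower bound for all statistical query algorithms}
An algorithm might try to escape a false equilibrium by using memory, restarts or the features themselves. Our main lower bound shows that this cannot be done efficiently.

\begin{theorem}\label{thm:sq}
Assume~\eqref{eq:regime} and $k\ge(NA^2)^8$. Consider a randomized statistical query algorithm that makes at most $e^{\sqrt k/4}$ queries, each of breadth $b$ and size at most $N$, with tolerance
\[
\tau=k^{-d/16}=k^{-\Theta(\log A/\log h)}.
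\]
Suppose it returns an estimate $\hat v$ with values in $[-1,1]$ and a stationary policy $\hat\pi$, both arbitrary functions of the features of a state. Then there are a $\theta$ and valid answers to the queries on $\mathcal M_\theta$ such that, with probability at least $0.99$:
\begin{enumerate}
\item $\E_\nu|\hat v-v^*|>1/100$;
\item the value of $\hat\pi$ from $\nu$ is within $h\tau$ of the value of the uniform policy.
\end{enumerate}
\end{theorem}

For example, fix $\gamma$ and take $A=\lfloor k^{1/32}\rfloor$ and $N=\lfloor k^{1/16}\rfloor$. To do noticeably better than acting at random, an algorithm needs either $e^{\Omega(\sqrt k)}$ queries or tolerance $k^{-\Omega(\log k)}$. Some bound on $N$ is necessary, since a large enough query could run an exhaustive search internally.

We sketch the argument here and give complete proofs in the appendix.

\begin{proof}[Sketch of the proofs]
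The probability of any outcome of $b$ reward samples is a polynomial of degree $b$ in $z$. By~\eqref{eq:match}, these samples say nothing about whether a state came from $Q_0$ or $Q_1$, and they leave any $d$ coordinates of $y$ uniform.

The value of an action is its mean reward plus a term determined by how often it leads to $Q_1$. Looking further ahead cannot reveal that term, because the successors are again drawn from $Q_0$ and $Q_1$. The construction therefore conceals values at every depth.

Discounting must be offset somewhere. This is done by rare actions of value one, whose mean reward exceeds all the others by a margin of order $1/h$. A polynomial needs degree of order $\sqrt h\log A$ to single out such an action among $A$.

It follows that every feature has mean zero given all the rewards in the forest, which yields Theorem~\ref{thm:equilibrium}. For Theorem~\ref{thm:sq}, we show that the observations under $\theta$ and $\theta'$ are correlated only through powers of $\theta^T\theta'/k$ larger than $d$.
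\end{proof}

\section{Chebyshev $Q$-learning}\label{sec:upper}
We now show that a constant factor more breadth removes both obstacles, at depth one. We start from the fact that $q^*$ is the smallest function with $q\ge\mathbf Hq$, which underlies approximate linear programming \citep{defarias}. We enforce this inequality with a polynomial penalty, since polynomials of an expectation can be estimated without bias.

Fix $\epsilon\in(0,1]$ and let $T_j$ be the Chebyshev polynomial of degree $j$. Set
\begin{equation}\label{eq:breadth}
j=\Big\lceil\sqrt{8h/\epsilon}\;\log\big(4608\,Ch^2/\epsilon^2\big)\Big\rceil,\qquad b=2j+2,
\end{equation}
and define the polynomial $\psi$ of degree $b$ and the coefficients $c_i$ by
\[
\psi(z)=\frac{\epsilon}{18}\int_{-3}^z(z-u)\,T_j\big(1+\tfrac{2u}3\big)^2\,du,\qquad \psi'(z)=\sum_{i=0}^{b-1}c_iz^i .
\]
At parameter $\omega$, the algorithm draws $(x,a)$ from $\mu$ and $b$ independent outcomes $(r_l,x_l)$ of performing $a$ in $x$. Let $\delta_l=r_l+\gamma v_{q_\omega}(x_l)-q_\omega(x,a)$, and let $a_\omega(\cdot)$ select a greedy action. The algorithm computes
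\[
G=\phi(x,a)+\phi\big(x,a_\omega(x)\big)+\Big(\sum_{i=0}^{b-1}c_i\,\delta_1\cdots\delta_i\Big)\Big(\gamma\phi\big(x_b,a_\omega(x_b)\big)-\phi(x,a)\Big)
\]
and sets $\omega_{t+1}$ to the Euclidean projection of $\omega_t-\alpha_tG$ onto $\Omega$. This is a value-based rule of breadth $b$ and size $b+1$.

We express the quality of the features by
\[
\epsilon_{\mathrm{app}}=\inf\{\mathcal E(q_\omega):\omega\in\Omega,\ q_\omega\ge\mathbf Hq_\omega\}.
\]
It is zero for realizable problems. If $\norm{q_\omega-q^*}_\infty\le\zeta$ and the function $q_\omega+2h\zeta$ is representable, then that function is feasible above, and $\epsilon_{\mathrm{app}}\le6h\zeta$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:scale}--\ref{ass:rates}, Chebyshev $Q$-learning converges almost surely from every initial point, and its limit $\tilde\omega$ satisfies
\[
\mathcal E(q_{\tilde\omega})\le\epsilon_{\mathrm{app}}+\epsilon.
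\]
With $T=\lceil64D^2\,49^b/\epsilon^2\rceil$ and the constant learning rate $D/(7^b\sqrt T)$, the average of the first $T$ iterates satisfies the same bound in expectation. The bound is also attained with $kT$ statistical queries of tolerance $\epsilon/(8D\,7^b\sqrt k)$.
\end{theorem}

The proof shows that $G$ is a stochastic subgradient of a convex function whose minimizers are accurate. For fixed $\gamma$ and $\epsilon$, the factor $7^b$ is polynomial in $C$. Taking $A=\lfloor C/32\rfloor$ in Section~\ref{sec:lower} and $\epsilon=1/100$ here, we obtain the threshold.

\begin{corollary}\label{cor:threshold}
There are universal constants $\kappa_1,\kappa_2>0$ with the following property. Fix $\gamma\ge1/2$. Consider realizable problems with $\Omega=[-1,1]^k$ under Assumptions~\ref{ass:scale} and~\ref{ass:cover}, where $C\ge64h^{52}$, and the task of reaching $\mathcal E\le1/100$.
\begin{enumerate}
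\item With breadth $b\ge\kappa_2\sqrt h\log C$, a value-based rule solves the task from every initial point. So does a polynomial statistical query algorithm whose queries have size at most $b+1$.
\item With breadth $b\le\kappa_1\sqrt h\log C$, there is a problem on which every value-based rule has an equilibrium that fails the task. No polynomial statistical query algorithm whose queries have size at most $k^{1/16}$ solves the task on all these problems.
\end{enumerate}
\end{corollary}

Both randomness and control are needed for the threshold to appear. In a deterministic MDP one sample gives the exact Bellman residual. We can then take $\psi(z)=4Ch\max(z,0)$, and the same proof gives convergence with $b=1$ and $\epsilon=0$. In policy evaluation the squared Bellman residual is convex, and $b=2$ suffices.

\section{Related work}
\subsection{Convergence results}
\paragraph{Counter-examples}
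The examples of \citet{baird} and \citet{tvr}, and the recent ones of \citet{mehta}, concern particular updates. Theorem~\ref{thm:equilibrium} reverses the order of the quantifiers, since the problem is fixed before the rule is chosen. The question of how many observations a loss needs in order to identify a quantity is studied outside reinforcement learning by \citet{casalaina}.

\paragraph{Multi-step methods}
\citet{carvalho} prove that the projected multi-Bellman operator contracts at large depth, and raise the question of limited breadth. \citet{lee} proves convergence of multi-step off-policy evaluation at large depth. Our results show that depth alone does not play that role for control in stochastic environments. Sparse sampling \citep{kmn} estimates optimal values by resampling every action throughout a deep tree.

\paragraph{Convex formulations}
Our algorithm builds on approximate linear programming \citep{defarias}, from which we also take the form of the approximation error. Related convex objectives appear in convex $Q$-learning \citep{lu} and logistic $Q$-learning \citep{bas}. What we add is an exactly unbiased penalty whose degree is of optimal order at constant accuracy.

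\subsection{Lower bounds}
\paragraph{Statistical and computational barriers}
\citet{weisz21,weisz22} prove exponential query bounds under linear realizability, and \citet{kane22,kane23} prove computational hardness. Their learners may resample freely but receive no covering distribution. \citet{foster} prove a statistical barrier under realizability and concentrability, for offline data made of single transitions. Our lower bounds allow covering on-policy data, adaptive rollouts and resampling together. They hold on statistically easy problems and disappear at an identified breadth.

\paragraph{Techniques}
Matching moments by means of Chebyshev polynomials is a standard method in estimation \citep{wu}. Our features follow the planted constraint satisfaction problems of \citet{fpv}, and we use the correlation method for statistical queries of \citet{feldman}. Distributions with bounded independence supported on nearly balanced strings appear in \citet{boppana}. The new ingredient is the transition rule~\eqref{eq:transition}, together with distributions that make it valid. It lets the concealed quantity satisfy the Bellman equation exactly while remaining concealed at every depth.

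\section{Conclusion}
For control with linear function approximation, the number of samples per state and action has a threshold of order $\log C/\sqrt{1-\gamma}$. Below it, no value-based rule is globally stable at the correct solution on every problem, and statistical query algorithms have superpolynomial cost. Above it, one step of lookahead gives a convex problem with accurate solutions.

\subsection{Limitations}
Theorem~\ref{thm:equilibrium} concerns expected updates, and noise may carry some rules away from the false equilibrium. Theorem~\ref{thm:sq} is unconditional, but it covers statistical query algorithms rather than all polynomial-time algorithms. Both use many actions. The bounds match at constant accuracy only. Theorem~\ref{thm:upper} guarantees accurate values, which need not give a good greedy policy, and its running time is exponential in $\sqrt{h/\epsilon}$.

\subsection{Future work}
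It remains to find the optimal dependence of the breadth on $\epsilon$, and the threshold for two actions as $\gamma$ tends to one. A reduction from a standard average-case assumption would extend Theorem~\ref{thm:sq} beyond statistical queries.

\appendix
\section{Appendix}
Section~\ref{app:background} collects the standard facts that we use. Sections~\ref{app:lower} and~\ref{app:upper} prove the results of Sections~\ref{sec:lower} and~\ref{sec:upper}, in order.

\subsection{Background}\label{app:background}
The Chebyshev polynomials satisfy $T_{j+1}(u)=2uT_j(u)-T_{j-1}(u)$. On $[-1,1]$ we have $|T_j|\le1$, and $T_j$ takes the values $\pm1$ alternately at $j+1$ points, ending with $T_j(1)=1$. It is nondecreasing on $[1,\infty)$, and $T_j(\cosh t)=\cosh(jt)$ gives
\begin{equation}\label{eq:cheb}
\tfrac12\big(1+\sqrt{2u}\big)^j\le T_j(1+u)\le e^{j\sqrt{2u}}\qquad(u\ge0).
\end{equation}

We also use the theorem of \citet{robbins}. Let $X_t,Y_t$ be nonnegative adapted processes such that
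\[
\E[X_{t+1}\mid\mathcal F_t]\le(1+a_t)X_t-Y_t+a_t,
\]
where the constants $a_t\ge0$ are summable. Then, almost surely, $X_t$ converges and $\sum_tY_t<\infty$.

\subsection{Limited breadth}\label{app:lower}
Under~\eqref{eq:regime} we have $h\ge2$, $d\ge1$, $\beta\le1/32$, and
\begin{equation}\label{eq:sizes}
2^{16}\le s\le2^{15}dh^2\le h^{26d}\le\sqrt A,\qquad e^{9b/\sqrt h}\le\sqrt A.
\end{equation}

\subsubsection{The two distributions}
The rare type will be $y^\dagger=(1,\dots,1)$ and $z^\dagger=1-\gamma^2$. The next two lemmas reproduce its low moments by signed combinations of ordinary types.

\begin{lemma}\label{lem:cube}
There are a probability measure $\rho$ and a signed measure $\tilde\rho$, both supported on $\{|\bar y|\le\beta\}$, such that for all $|J|\le d$,
\[
\int y_J\,d\rho=\mathbf 1(J=\emptyset),\qquad\int y_J\,d\tilde\rho=1.
\]
Moreover, $|\tilde\rho|\le L_y\,\rho$, where $L_y=4e^{9d}(s/d)^{d/2}$.
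\end{lemma}
\begin{proof}
Expectations in this proof are under the uniform measure $U$ on $\{\pm1\}^s$. Let $X=\sqrt s\,\bar y$ and $B=\{|X|\le8\sqrt d\}$, so that $|\bar y|\le\beta$ on $B$. Let $S_j(y)=\sum_{|J|=j}y_J$, and let $K(y)\in\mathbb R^{d+1}$ have coordinates $\binom sj^{-1/2}S_j(y)$ for $0\le j\le d$. Then $\E[KK^T]=I$ and $\norm K_2\ge1$.

For complex $u$ with $|u|^2=d/s$,
\[
\Big|\sum_{j=0}^sS_j(y)u^j\Big|^2=\prod_{i=1}^s\big(1+2y_i\operatorname{Re}u+|u|^2\big)\le e^{d+2\sqrt d|X|}.
\]
We average over this circle and use $\binom sj\ge(s/d)^j$ for $j\le d$. This gives $\norm{K}_2^2\le e^{d+2\sqrt d|X|}$.

On $B$, therefore, $\norm K_2\le e^{17d/2}$. Outside $B$ we have $2\sqrt d|X|\le8\sqrt d|X|-48d$. Since $\E e^{t|X|}\le2e^{t^2/2}$, it follows that
\[
\E\big[\norm K_2^2\,\mathbf 1_{B^c}\big]\le2e^{d+32d-48d}=2e^{-15d}.
\]
Hence $\Gamma=\E[KK^T\mathbf 1_B]\succeq I/2$. For $\xi\in\mathbb R^{d+1}$, the function $f_\xi=\mathbf 1_BK^T\Gamma^{-1}\xi$ satisfies
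\[
\E[f_\xi K]=\xi,\qquad |f_\xi|\le2e^{17d/2}\norm\xi_2.
\]

First take $\xi=\E[K\mathbf 1_{B^c}]$, whose norm is at most $2e^{-15d}$, and set $\rho=(\mathbf 1_B+f_\xi)U$. Then $\rho\ge U/2$ on $B$ and $\int K\,d\rho=\E K$.

Next take $\xi=K(y^\dagger)$, whose squared norm is $\sum_{j\le d}\binom sj\le(es/d)^d$, and set $\tilde\rho=f_\xi U$. Then $|\tilde\rho|\le L_y\rho$ and $\int K\,d\tilde\rho=K(y^\dagger)$.

Both measures are invariant under permutations of the coordinates. The integral of $y_J$ is therefore the integral of $S_{|J|}$ divided by $\binom s{|J|}$, which gives the stated moments.
\end{proof}

\begin{lemma}\label{lem:interval}
There are a probability measure $w$ and a signed measure $\tilde w$, finitely supported in $Z=[-\frac18-2\beta,-2\beta]$, such that $\int f\,d\tilde w=f(z^\dagger)$ for every polynomial $f$ of degree at most $b$. Moreover, $|\tilde w|\le L_z\,w$, where $L_z=2e^{9b/\sqrt h}$, and the mean of $w$ lies in $[-5/32,-1/16]$.
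\end{lemma}
\begin{proof}
The map $z\mapsto1+16(z+2\beta)$ sends $Z$ onto $[-1,1]$, and sends $z^\dagger$ to a point $u^\dagger\in(1,1+34/h]$. Let $z_0,\dots,z_b\in Z$ be the preimages of the points where $T_b=\pm1$. Let $\tilde w(z_i)$ be the value at $z^\dagger$ of the Lagrange basis polynomial of $z_i$. This gives the interpolation identity.

Since $z^\dagger$ lies to the right of $Z$, these weights alternate in sign in the same way as $T_b$. By~\eqref{eq:cheb},
\[
\sum_i|\tilde w(z_i)|=T_b(u^\dagger)\le e^{9b/\sqrt h}.
\]
Let $w$ be the average of $|\tilde w|/T_b(u^\dagger)$ and the point mass at $-1/8\in Z$. Then $|\tilde w|\le L_zw$. The bound on the mean follows from $Z\subset[-3/16,0]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:types}]
Let $p=1/(L_yL_z)$, let $\Lambda^\dagger$ be the point mass at $(y^\dagger,z^\dagger)$, and set
\[
\Lambda_0=\rho\otimes w,\qquad \Lambda_1=\Lambda_0+p\,\big(\Lambda^\dagger-\tilde\rho\otimes\tilde w\big).
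\]
By the two lemmas, $\Lambda_1$ is nonnegative. The term in parentheses integrates $y_Jf(z)$ to zero whenever $|J|\le d$ and $\deg f\le b$. Thus $\Lambda_1$ is a probability measure and property~1 holds. Property~4 is part of Lemma~\ref{lem:interval}.

For the rare type, $\bar y-z=\gamma^2$. For all other types, $|\bar y|\le\beta$ and $z\in Z$, so
\[
\beta\le\bar y-z\le\tfrac18+3\beta<\tfrac14\le\gamma^2.
\]
This is property~2.

Under $\Lambda_0$, the variable $\bar y$ has mean zero and is at most $\beta$. Hence $0\le m_0\le\beta$. Under $\Lambda_1$ it equals one with probability $p$, so $m_1\ge1-2e^{-pA}$. Using $\log(2h)\le h$, $e^9<2^{13}$ and~\eqref{eq:sizes}, we get
\[
\frac{\log(2h)}p\le8h\,(2^{21}h)^d\,e^{9b/\sqrt h}\le h^{26d}e^{9b/\sqrt h}\le A.
\]
Therefore $m_1\ge1-1/h=\gamma$, which proves property~3.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:family}]
Properties~2 and~3 give $\gamma m_0\le\bar y-z\le\gamma m_1$, so $\lambda\in[0,1]$. The mean of $v_{q_\theta}$ under $Q_c$ is $m_c$. Thus
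\[
(\mathbf Hq_\theta)(x,a)=z+\gamma\big(\lambda m_1+(1-\lambda)m_0\big)=\bar y=q_\theta(x,a),
\]
and $q^*=q_\theta$. Assumption~\ref{ass:scale} follows from $\norm\phi_1\le1$.

By~\eqref{eq:match}, the mean of $\lambda$ is the same under $\Lambda_0$ and $\Lambda_1$, namely
\[
\bar\lambda=\frac{-\bar z-\gamma m_0}{\gamma m_1-\gamma m_0}.
\]
It satisfies $\bar\lambda\ge\frac1{16}-\frac1{32}$ and $\bar\lambda\le-\bar z/(\gamma m_1)\le\frac58$. Hence $\nu=\bar\lambda Q_1+(1-\bar\lambda)Q_0$, with both weights at least $1/32$.

Under any policy started from $\nu$, the state at each time is distributed as a mixture of $Q_0$ and $Q_1$. Every such mixture is at most $32\nu$, which gives $C=32A$. Finally, the uniform policy earns $\bar z$ per step in expectation, while $\E_\nu v^*\ge\bar\lambda m_1\ge1/64$.
\end{proof}

\subsubsection{Value-based rules}
When a node is created, we draw in advance $b$ rewards for each of its actions. They are handed out as the simulator is called. This does not change the distribution of a lookahead of breadth $b$.

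Let $\mathcal F_t$ be generated by the random seed, the first $t$ nodes and all their rewards. Actions drawn from $\mu$ are uniform, so we regard them as part of the seed. We use two facts.
\begin{enumerate}
\item[(F1)] Given $\mathcal F_{t-1}$, node $t$ is drawn from a mixture of $Q_0$ and $Q_1$.
\item[(F2)] Let $(y,z)\sim\Lambda_c$, and let $R\in\{\pm1\}^b$ be the corresponding rewards. The distribution $W$ of $R$ has full support and does not depend on $c$. Moreover, $\E_{\Lambda_c}[y_J\mid R]=0$ for $1\le|J|\le d$.
\end{enumerate}
The first follows from~\eqref{eq:transition} and Proposition~\ref{prop:family}. The second is~\eqref{eq:match} applied to $f(z)=\prod_{l=1}^b(1+R_lz)/2$.

\begin{proof}[Proof of Theorem~\ref{thm:equilibrium}]
Here $\phi=\bar y$. If the rule stops, we continue drawing roots and give them zero weight. Let $\mathbf R_t$ collect the rewards at node $t$, and let $\phi_{t,a}$ be the feature of action $a$ at that node.

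Under each $Q_c$ the actions are independent. By (F1) and (F2), the distribution of $\mathbf R_t$ given $\mathcal F_{t-1}$ is therefore $W^{\otimes A}$, and
\[
\E[\phi_{t,a}\mid\mathcal F_{t-1},\mathbf R_t]=0.
\]
The first statement implies that $(\mathbf R_{t+1},\mathbf R_{t+2},\dots)$ is independent of $\mathcal F_t$. Consequently,
\begin{equation}\label{eq:blind}
\E[\phi_{t,a}\mid\text{seed},\mathbf R_1,\mathbf R_2,\dots]=0\qquad\text{for all }t,a.
\end{equation}

At $\omega=0$ all observed values are zero, so the weights are functions of the seed and the rewards. Since $\E\sum|g|<\infty$, equation~\eqref{eq:blind} gives $F(0)=0$. We also have $\mathcal E(q_0)\ge\E_\nu v^*\ge1/64$. For the last claim, $q^*=\phi$, so it follows from~\eqref{eq:blind} and Jensen's inequality, conditionally on the rewards.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:multi}]
Multi $Q$-learning of depth $n$ moves along $\phi(x,a)\big(\tau^n(\omega)-q_\omega(x,a)\big)$. Its target $\tau^n(\omega)$ is the maximum, over the paths of the sampled tree, of the discounted rewards plus $\gamma^n$ times the final value. Thus $|\tau^n(\omega)-\tau^n(0)|\le\gamma^n|\omega|$.

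Theorem~\ref{thm:equilibrium} gives $\E[\phi\,\tau^n(0)]=0$, so
\[
\omega F(\omega)\le-\big(\E_\mu[\phi^2]-\gamma^n\big)\omega^2.
\]
The term in parentheses is positive for large $n$. The second moment of the update direction is $O(1+\omega^2)$. The Robbins--Siegmund theorem with $X_t=\omega_t^2$ shows that $\omega_t^2$ converges and that $\sum_t\alpha_t\omega_t^2<\infty$. The limit is therefore zero.
\end{proof}

\subsubsection{Statistical queries}
We let a query see more than it is entitled to. At each new node it observes the whole \emph{block} of triples $(i,\sigma,R)$, one for each action. We also allow it to draw roots from any mixture of $Q_0$ and $Q_1$, and we pad it to exactly $N$ nodes.

Let $P_\theta$ be the distribution of the seed and the blocks on $\mathcal M_\theta$. Let $P_\circ$ be the reference distribution in which all triples are independent, $i$ and $\sigma$ are uniform, and $R\sim W$ is independent of them. It does not depend on $\theta$. We write $L_\theta=dP_\theta/dP_\circ$.

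\begin{lemma}\label{lem:correlation}
For all $\theta,\theta'$, with $\chi=\theta^T\theta'/k$,
\[
\E_\circ[L_\theta L_{\theta'}]\le\Big(1+\sum_{j>d}\binom sj|\chi|^j\Big)^{NA}.
\]
\end{lemma}
\begin{proof}
Consider first one action at a state drawn from $Q_c$. By (F2), the likelihood ratio of its triple is $2^s$ times the conditional probability of $y$ given $R$, evaluated at $y_j=\sigma_j\theta_{i_j}$. Its Fourier expansion is
\[
1+\sum_{|J|>d}\E_{\Lambda_c}[y_J\mid R]\prod_{j\in J}\sigma_j\theta_{i_j},
\]
and each coefficient has absolute value at most one.

Under $P_\circ$, the product of $\prod_{j\in J}\sigma_j\theta_{i_j}$ and $\prod_{j\in J'}\sigma_j\theta'_{i_j}$ is independent of $R$. Its mean is $\chi^{|J|}$ if $J=J'$ and zero otherwise. So, for any $c$ and $c'$, the ratios for $(c,\theta)$ and $(c',\theta')$ have inner product in $[0,M]$, where $M=1+\sum_{j>d}\binom sj|\chi|^j$.

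For a block the bound becomes $M^A$, by independence of the actions. By bilinearity, it remains $M^A$ for any two mixtures over $c$ and $c'$.

By (F1), the distribution of block $t$ under $P_\theta$, given the seed and the earlier blocks, is such a mixture. Its weight may depend on $\theta$ and on those blocks; after a history of probability zero we choose the weight arbitrarily. Thus $L_\theta$ is a product of $N$ nonnegative factors $\ell_{t,\theta}$, and
\[
\E_\circ[\ell_{t,\theta}\,\ell_{t,\theta'}\mid\text{seed, earlier blocks}]\le M^A.
\]
Integrating out the blocks from last to first proves the lemma.
\end{proof}

\begin{lemma}\label{lem:query}
Let $k\ge(NA^2)^8$ and $\tau=k^{-d/16}$. For every query $f$ of breadth $b$ and size at most $N$, the fraction of $\theta$ with $|\E_\theta f-\E_\circ f|>\tau$ is at most $e^{-\sqrt k/3}$.
\end{lemma}
\begin{proof}
Put $u=k^{1/8}$, so that $\tau^2=u^{-d}$. By~\eqref{eq:sizes}, $sNA\le u$.

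If $|\chi|\le u^{-2}$, the sum in Lemma~\ref{lem:correlation} is at most $\sum_{j>d}u^{-j}\le2u^{-d-1}$. In that case
\[
\E_\circ[L_\theta L_{\theta'}]-1\le e^{2u^{-d}/s}-1\le\tau^2/2.
\]
For arbitrary $\chi$, the same lemma gives $\E_\circ[L_\theta L_{\theta'}]\le2^{sNA}\le2^u$.

Let $V$ be the set of $\theta$ with $\E_\theta f-\E_\circ f>\tau$, and suppose it contains a fraction $\varphi>0$ of all $\theta$. Let $\bar L$ be the average of $L_\theta$ over $V$. For independent uniform $\theta,\theta'\in V$, Hoeffding's inequality gives $\Pr(|\chi|>u^{-2})\le2e^{-\sqrt k/2}/\varphi$. By the Cauchy--Schwarz inequality,
\[
\tau^2\le\big(\E_\circ[f(\bar L-1)]\big)^2\le\E_\circ[\bar L^2]-1\le\frac{\tau^2}2+\frac{2^{u+1}e^{-\sqrt k/2}}{\varphi}.
\]
Hence $\varphi\le4u^d2^ue^{-u^4/2}$. The same holds for $-f$. Since $d\le u$ and $u\ge2^{16}$, the two fractions sum to at most $e^{-u^4/3}$.
\end{proof}

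\begin{proof}[Proof of Theorem~\ref{thm:sq}]
We answer a query $f$ with $\E_\circ f$ whenever that answer is valid, and with its true expectation otherwise.

Fix the internal randomness of the algorithm, and run it with the answer $\E_\circ f$ to every query. This determines its queries and its outputs $\hat v$ and $\hat\pi$, independently of $\theta$. We add four queries. For each $c\in\{0,1\}$, two of them draw one root from $Q_c$. One returns $\hat v$ at that root, and the other returns the first reward in its block for the action chosen by $\hat\pi$.

By Lemma~\ref{lem:query}, all these queries have expectations within $\tau$ of their reference values, except for a fraction of $\theta$ that is at most
\[
(e^{\sqrt k/4}+4)\,e^{-\sqrt k/3}<0.01.
\]
For every other $\theta$, the real run coincides with the reference run, and we draw two conclusions.

First, the means of $\hat v$ under $Q_0$ and $Q_1$ differ by at most $2\tau$. Those of $v^*$ differ by $m_1-m_0\ge15/32$. As $\tau\le2^{-8}$, Proposition~\ref{prop:family} gives
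\[
\E_\nu|\hat v-v^*|\ge\frac1{32}\sum_{c}\big|\E_{Q_c}\hat v-m_c\big|\ge\frac1{32}\Big(\frac{15}{32}-2\tau\Big)>\frac1{100}.
\]

Second, under $P_\circ$ the rewards are independent of the features and have mean $\bar z$. So the mean reward of $\hat\pi$ is within $\tau$ of $\bar z$ under both $Q_0$ and $Q_1$. At every time the state is distributed as a mixture of the two. The value of $\hat\pi$ is therefore within $h\tau$ of $h\bar z$.

Averaging over the randomness of the algorithm gives a single $\theta$ for which both conclusions hold with probability at least $0.99$.
\end{proof}

\subsection{Chebyshev $Q$-learning}\label{app:upper}
In this section $b$ is given by~\eqref{eq:breadth}. Let $\eta=\epsilon/(8h)$ and $\delta_\omega=\mathbf Hq_\omega-q_\omega$, which takes values in $[-3,3]$. We write $z_+=\max(z,0)$ and define
\[
\mathcal L(\omega)=\E_\mu\big[q_\omega(x,a)+v_{q_\omega}(x)+\psi(\delta_\omega(x,a))\big].
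\]
We prove Theorem~\ref{thm:upper} from three lemmas.

\begin{lemma}\label{lem:penalty}
On $[-3,3]$, the polynomial $\psi$ is convex and nondecreasing, and $\psi(z)\ge4Ch\,(z-\eta)_+$. Moreover, $\psi(0)\le\epsilon/4$ and $\sum_i|c_i|3^i\le7^{b-2}$.
\end{lemma}
\begin{proof}
We have $\psi''\ge0$ and $\psi(-3)=\psi'(-3)=0$. So $\psi$ is convex, nondecreasing and nonnegative on $[-3,3]$. Since $|T_j(1+2u/3)|\le1$ on $[-3,0]$, we get $\psi(0)\le\frac\epsilon{18}\cdot\frac92=\frac\epsilon4$.

For $z\ge\eta$, we integrate $\psi''$ over $[\eta/2,\eta]$ and use~\eqref{eq:cheb} and~\eqref{eq:breadth}:
\[
\psi'(z)\ge\frac{\epsilon\eta}{36}\,T_j\big(1+\tfrac\eta3\big)^2\ge\frac{\epsilon\eta}{144}\,e^{j\sqrt\eta}\ge4Ch.
\]
This gives the lower bound on $\psi$.

Finally, consider the norm $\sum_i|a_i|3^i$ of a polynomial $\sum_ia_iu^i$. It is submultiplicative, and $1+2u/3$ has norm three. The recurrence shows that $T_j(1+2u/3)$ has norm at most $7^j$. Integration from $-3$ multiplies the norm by at most six. Thus $\psi'$ has norm at most $49^j=7^{b-2}$.
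\end{proof}

\begin{lemma}\label{lem:subgradient}
The function $\mathcal L$ is convex on $\Omega$. The vector $\E[G]$ is a subgradient of $\mathcal L$ on $\Omega$ at $\omega$, and $\norm G_2\le7^b/2$.
\end{lemma}
\begin{proof}
The map $\omega\mapsto v_{q_\omega}(x)$ is convex, with subgradient $\phi(x,a_\omega(x))$. Hence $\delta_\omega(x,a)$ is convex in $\omega$, with subgradient $\E[\gamma\phi(x_b,a_\omega(x_b))-\phi(x,a)\mid x,a]$. Composition with the convex nondecreasing function $\psi$ preserves convexity and multiplies this subgradient by $\psi'(\delta_\omega(x,a))$.

Given $(x,a)$, the variables $\delta_1,\dots,\delta_{b-1}$ are independent, have mean $\delta_\omega(x,a)$, and are independent of $x_b$. The sum in the definition of $G$ therefore has mean $\psi'(\delta_\omega(x,a))$, which proves the second claim. As $|\delta_l|\le3$, Lemma~\ref{lem:penalty} gives $\norm G_2\le2+2\cdot7^{b-2}\le7^b/2$.
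\end{proof}

\begin{lemma}\label{lem:error}
For every $\omega\in\Omega$,
\[
\mathcal E(q_\omega)\le\mathcal L(\omega)-\min_\Omega\mathcal L+\epsilon_{\mathrm{app}}+\tfrac34\epsilon.
\]
\end{lemma}
\begin{proof}
Let $\Delta=q^*-q_\omega$ and let $\pi^*$ be a deterministic optimal policy. Then $v^*(x)-v_{q_\omega}(x)\le\Delta(x,\pi^*(x))$, and so
\[
\Delta(x,a)\le\delta_\omega(x,a)+\gamma\,\E\big[\Delta(x',\pi^*(x'))\mid x,a\big].
\]
Iterating along a trajectory that starts at $(x,a)$ and then follows $\pi^*$, we obtain
\[
\Delta(x,a)_+\le h\eta+\E\sum_{t\ge0}\gamma^t\big(\delta_\omega(x_t,a_t)-\eta\big)_+ .
\]
By Assumption~\ref{ass:cover}, each of $\E_\mu[\Delta_+]$ and $\E_\nu[(v^*-v_{q_\omega})_+]$ is therefore at most $h\eta+Ch\,\E_\mu[(\delta_\omega-\eta)_+]$.

Put $\mathcal L^*=\E_\mu[q^*+v^*]$. The identity $|u|=u+2(-u)_+$ and Lemma~\ref{lem:penalty} give
\[
\mathcal E(q_\omega)\le\mathcal L(\omega)-\mathcal L^*+4h\eta=\mathcal L(\omega)-\mathcal L^*+\epsilon/2.
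\]
If $q_{\omega'}\ge\mathbf Hq_{\omega'}$, then $q_{\omega'}\ge q^*$ and $\psi(\delta_{\omega'})\le\psi(0)$. Thus $\mathcal L(\omega')-\mathcal L^*\le\mathcal E(q_{\omega'})+\epsilon/4$. Taking the infimum over such $\omega'$ gives $\min_\Omega\mathcal L-\mathcal L^*\le\epsilon_{\mathrm{app}}+\epsilon/4$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\omega^\circ$ minimize $\mathcal L$ on $\Omega$. Projection does not increase distances, so Lemma~\ref{lem:subgradient} gives
\begin{equation}\label{eq:descent}
\E\big[\norm{\omega_{t+1}-\omega^\circ}_2^2\mid\omega_0,\dots,\omega_t\big]\le\norm{\omega_t-\omega^\circ}_2^2-2\alpha_t\big(\mathcal L(\omega_t)-\mathcal L(\omega^\circ)\big)+\alpha_t^2\,49^b .
\end{equation}
We apply the Robbins--Siegmund theorem for each $\omega^\circ$ in a countable dense set of minimizers. Almost surely, the distance from $\omega_t$ to every minimizer converges, and $\liminf_t\mathcal L(\omega_t)=\min_\Omega\mathcal L$. By compactness, a subsequence converges to a minimizer. The distance to that minimizer converges, so the whole sequence tends to it. Lemma~\ref{lem:error} gives the error bound.

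For the constant learning rate, we sum~\eqref{eq:descent} over $T$ steps and use convexity. The average iterate $\bar\omega$ satisfies
\[
\E\mathcal L(\bar\omega)-\min_\Omega\mathcal L\le D\,7^b/\sqrt T\le\epsilon/8.
\]

For statistical queries, we query the $k$ coordinates of $G/7^b$ at each step. The stated tolerance gives $\E[G]$ up to a Euclidean error of $\epsilon/(8D)$, so the estimate has norm at most $7^b$. The error adds at most $\epsilon/8$ to the last bound. In both cases, Lemma~\ref{lem:error} completes the proof.
\end{proof}

\end{document}
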